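# Exact Sample–Degree Tradeoffs in Mixed Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of a $k$-sparse signal in $\mathbb R^p$ from $n$ noisy Gaussian measurements with randomly flipped signs. For $k=o(\sqrt p)$, Arpino and Venkataramanan gave a low-degree lower bound that predicts a smooth tradeoff between sample size and computation, up to logarithmic factors. We determine the tradeoff, including its leading constant, for sums of arbitrary functions of the responses and of $v$ columns of the design. This class contains all polynomials of degree $v$. For signals with random $\pm1$ nonzero entries, the threshold is
$$n^*(v)=\Psi(\theta)\,\frac{k^2(\mathsf{SNR}+1)^2}{\mathsf{SNR}^2}\,\frac{\log(p/v)}{v},\qquad \theta=\lim\frac{\log(k/v)}{\log(p/v)}<\frac12,$$
where $\Psi(\theta)=2(1-\sqrt\theta)^2$ for $\theta\le1/4$ and $\Psi(\theta)=1-2\theta$ for $\theta\ge1/4$. The formula holds for $v=o(k)$, at every noise level, and on both sides of $k=\sqrt p$. Below the threshold a conditional low-degree divergence vanishes. Above it a polynomial in the class detects the signal with vanishing error. For polynomials of total degree $p^{o(1)}$, we also prove that every threshold test in the class fails below $n^*(v)$, without any conjecture.

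## 1 Introduction

The subject of this paper is the symmetric balanced mixture of sparse linear regressions.

**Definition 1 (SB-MSLR).** Let $\beta\in\mathbb R^p$ be $k$-sparse. We observe $X\in\mathbb R^{n\times p}$, with rows $x_i$, and $y\in\mathbb R^n$, where
$$y_i=z_i\langle x_i,\beta\rangle+w_i .$$
Here $x_i\sim\mathcal N(0,I_p)$, $z_i\sim\mathrm{Unif}\{\pm1\}$ and $w_i\sim\mathcal N(0,\sigma^2)$ are independent. We write $\mathsf{SNR}=\|\beta\|_2^2/\sigma^2\in(0,\infty]$.

The hidden signs remove all linear correlation between $X$ and $y$. When $\sigma=0$ the model is equivalent to sparse phase retrieval. Its difficulty is governed by the effective sample size
$$m=n\,\mathsf{SNR}^2/(\mathsf{SNR}+1)^2 .$$
Up to logarithms, exhaustive search needs $m\approx k$, while the known efficient noise-tolerant methods need $m\approx\min\{k^2,p\}$.

The main theorem of Arpino and Venkataramanan [AV23] concerns the range in between. For $k=o(\sqrt p)$, it bounds the low-degree chi-square divergence up to degree of order $\min\{k^2/m,n\}$. The low-degree conjecture then turns this into a bound on running time. That theorem does not locate the transition, comes with no matching test, and excludes $k\gtrsim\sqrt p$. We address these three points.

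**Signal priors.** The support $S$ of $\beta$ is a uniformly random $k$-subset of $[p]$. The norms $\|\beta\|_2$ and $\|\beta\|_\infty$ are deterministic. We set
$$\gamma=\frac{\|\beta\|_\infty^2}{\|\beta\|_2^2+\sigma^2}$$
and assume bounded amplitude, in the form $\gamma=O(1/k)$.

A prior is *sign-symmetric* if, given the magnitudes of the entries, their signs are independent and uniform. It is *saturated* if at least a fixed fraction of the nonzero entries have magnitude $\|\beta\|_\infty$. The uniform prior on $k$-sparse vectors in $\{0,\pm1\}^p$ has both properties, and for it $n\gamma^2=m/k^2$.

**Notation.** We write $X_T$ for the columns indexed by $T$. For a vector $b$, the vector $b_T$ agrees with $b$ on $T$ and is zero elsewhere. Limits are taken as $p\to\infty$, and "whp" means with probability $1-o(1)$. The constant $\epsilon\in(0,1)$ is fixed and arbitrary.

### 1.1 Our Contributions

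A function has *column degree* at most $v$ if it is a sum of functions of $(X_T,y)$ over sets with $|T|\le v$. Put
$$\ell=\log(p/v),\qquad \Lambda=v\ell .$$
We work in the regime
$$v=o(k),\qquad \frac{\log(k/v)}{\log(p/v)}\to\theta\in[0,\tfrac12). \tag{1}$$
In this regime there are $e^{(1+o(1))\Lambda}$ such sets $T$. Define
$$n^*(v)=\frac{\Psi(\theta)\,\ell}{\gamma^2v},\qquad 
\Psi(\theta)=\begin{cases}2(1-\sqrt\theta)^2,&\theta\le1/4,\\ 1-2\theta,&\theta\ge1/4.\end{cases}$$

**Lower bounds.** Below $(1-\epsilon)n^*(v)$, no function of column degree $v$ weakly separates the model from noise (Theorem 1). When $k\le p^{1/2-\epsilon}$, this gains a factor of order $\log p$ in the degree over [AV23], for a larger class of functions. For sign-symmetric priors it also covers $k\gg\sqrt p$.

**Matching tests.** Above $(1+\epsilon)n^*(v)$, a polynomial of column degree $v$ achieves strong detection (Theorem 3). So the constant $\Psi(\theta)$ is exact, and so is its change of form at $\theta=1/4$.

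**Bounds on error probability.** In two subranges we control the whole distribution of the statistic, at the same threshold. Theorem 1(b) does this for standardized statistics when $k^2v\le p^{1-\epsilon}$. Theorem 2 does it for arbitrary thresholds of polynomials of total degree $p^{o(1)}$.

| | [AV23] | This work |
|---|---|---|
| Statistics | polynomials of degree $v$ | all functions of column degree $v$ |
| Sparsity | $k=o(\sqrt p)$ | $k=p^\kappa$, any $\kappa\in(0,1)$ |
| Lower bound | $m\lesssim k^2/v$ | $m\le(1-\epsilon)\Psi(\theta)k^2\ell/v$ |
| Matching test | none | $m\ge(1+\epsilon)\Psi(\theta)k^2\ell/v$ |

*Table 1: Comparison for signals with random $\pm1$ nonzero entries, in regime (1).*

### 1.2 Connections to Previous Work

A quadratic barrier for SB-MSLR was first supported by statistical query bounds [FLWY18] and by average-case reductions [BB20]. Since [AV23], Chen, Misiakiewicz, Zadik and Zhang [CMZZ25] have proved a statistical query bound in the same hard regime. Related bounds for sparse single-index models appear in [CWL+26], and [LBP25] gives a reduction to sparse phase retrieval. These works identify the order of the barrier. To our knowledge, none gives the leading constant of the tradeoff.

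Searching over small sets of columns gives subexponential-time algorithms for sparse PCA [DKWB24, HSV20]. Buckser and Wein [BW27] obtain corresponding low-degree upper bounds. Our tests use the same kind of subset statistics.

Up to parametrization, $\Psi$ is the Ingster–Donoho–Jin detection boundary for sparse mixtures of independent Gaussians [Ing97, DJ04]. Bandeira et al. [BEH+22] found this boundary for unmixed sparse regression, where the threshold does not move with the degree. Here it governs $\binom pv$ overlapping statistics, along the whole tradeoff curve. Conditioning a low-degree calculation is also an idea from [BEH+22] and [CGH+22].

Lower bounds against polynomial threshold tests were first proved by Diakonikolas, Kane, Liu and Pittas [DKLP25], for non-Gaussian component analysis. See also [HKK+26]. Theorem 2 shares with [DKLP25] the anticoncentration inequality of [Kan11, KM22]. The rest of its proof is different.

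### 1.3 The Low-Degree Method

Column degree is the coordinate degree of [Hop18, Kun24], with columns as coordinates and unrestricted dependence on $y$. Let $\mathbb Q$ be the null distribution. Let $\mathcal F_v$ be the span of the functions of $(X_T,y)$ in $L^2(\mathbb Q)$ with $|T|\le v$. Define
$$\chi^2_v(\mathbb P\|\mathbb Q)=\sup\{(\mathbb E_{\mathbb P}f)^2:\ f\in\mathcal F_v,\ \mathbb E_{\mathbb Q}f=0,\ \mathbb E_{\mathbb Q}f^2\le1\}.$$
This dominates the polynomial divergence $\chi^2_{\le v}$ used in [AV23].

A *planted event* is an event determined by $(\beta,X_S,y)$. Suppose such an event $\Omega$ has $\mathbb P(\Omega)\to1$ and $\chi_v^2(\mathbb P(\cdot\mid\Omega)\|\mathbb Q)\to0$. Then Cauchy–Schwarz gives
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|=o\Big(\sqrt{\operatorname{Var}_{\mathbb P}f+\operatorname{Var}_{\mathbb Q}f}\Big)\qquad\text{for all }f\in\mathcal F_v .$$
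In this case one says that *weak separation* fails.

General forms of the low-degree conjecture have been refuted [BHJK25, Mao26]. We therefore state our results for explicit classes of tests.

## 2 Main Results

### 2.1 Lower bounds for MSLR

**Definition 2 (Detection).** Under $\mathbb P$, draw $\beta$ from the prior and $(X,y)$ from Definition 1. Under $\mathbb Q$, draw $X$ and $y$ independently with the same marginals. A test achieves *strong detection* if both of its error probabilities tend to zero.

**Theorem 1 (Sharp low-degree lower bound).** *Assume (1) and $n\le(1-\epsilon)n^*(v)$.*

*(a) Suppose that $k=o(\sqrt p)$ or that the prior is sign-symmetric. Then there is a planted event $\Omega$ with $\mathbb P(\Omega)\to1$ and*
$$\chi_v^2(\mathbb P(\cdot\mid\Omega)\,\|\,\mathbb Q)\to0 .$$
*If $\theta\ge1/4$, no conditioning is needed.*

*(b) Suppose that $k^2v\le p^{1-\epsilon}$. Let $f\in\mathcal F_v$ have $\operatorname{Var}_{\mathbb Q}f\le1$. Then the values of $f$ under $\mathbb P$ and $\mathbb Q$ can be coupled so that their difference tends to zero in probability.*

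**Remark 1.** Outside regime (1) a simpler bound is available. If $\gamma v\le1/2$, then
$$\chi_v^2(\mathbb P\|\mathbb Q)\le\exp\Big(\frac{k^2}p\,e^{2n\gamma^2v}\Big)-1. \tag{2}$$
The right side is $o(1)$ when $k=o(\sqrt p)$ and $v\le\frac12\min\{1/(n\gamma^2),n\}$. This recovers the main theorem of [AV23] in its whole range.

The next theorem allows any threshold, however small it is compared with the standard deviation of $f$.

**Theorem 2 (Threshold tests).** *Assume (1), $n\le(1-\epsilon)n^*(v)$ and $v\le D=p^{o(1)}$. Let $f$ be a polynomial in $X$ of degree at most $D$, each of whose monomials involves at most $v$ columns. Its coefficients may be arbitrary measurable functions of $y$. Then*
$$\sup_{\tau\in\mathbb R}|\mathbb P(f>\tau)-\mathbb Q(f>\tau)|\to0 .$$

Theorems 1 and 2 are proved in Appendices A and B.

### 2.2 Algorithms for MSLR

**Theorem 3 (Matching test).** *Assume (1), a saturated prior, and $n\ge(1+\epsilon)n^*(v)$. There are constants $c,C>0$ and a polynomial $h(X,y)$, of column degree at most $v$ and total degree at most $C\Lambda$, such that*
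$$\mathbb E_{\mathbb Q}h^2\le1,\qquad \mathbb P(|h|\ge e^{c\Lambda})\to1 .$$
*Hence thresholding $|h|$ achieves strong detection. Moreover, $\chi^2_v(\mathbb P(\cdot\mid\Omega)\|\mathbb Q)\to\infty$ for every planted event with $\mathbb P(\Omega)\ge1/2$.*

The proof is in Appendix C. It follows that the constant cannot be improved in Theorem 1(a), Theorem 1(b) or Theorem 2. Solving $n=n^*(v)$ for $v$ describes the interior of the hard regime.

**Corollary 4 (Critical degree).** *Take random $\pm1$ nonzero entries, $k=p^{\kappa+o(1)}$ and $m=p^{\mu+o(1)}$, where $\kappa<\mu<\min\{2\kappa,1\}$. Put*
$$v^*=\frac{k^2}{m}\times\begin{cases}\log(p/m),&m^3\ge pk^2,\\[2pt] 2\big(\sqrt{\log(pm/k^2)}-\sqrt{\log(m/k)}\big)^2,&m^3\le pk^2.\end{cases}$$
*Weak separation fails at column degree $(1-\epsilon)v^*$. Strong detection is possible at column degree $(1+\epsilon)v^*$.*

*Proof.* For $v\sim(1\pm\epsilon)v^*$, condition (1) holds with $\theta=(\mu-\kappa)/(1+\mu-2\kappa)$, and $n/n^*(v)\to1\pm\epsilon$. Apply Theorems 1(a) and 3. ∎

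**Remark 2.** The polynomial $h$ is even in each $y_i$. Taking $\sigma=0$ therefore gives the same exact thresholds for noiseless sparse phase retrieval.

## 3 Proof Ideas

**Low-degree lower bounds.** The mean of a function in $\mathcal F_v$ depends only on the marginals of at most $v$ columns. We condition on the event that no large set $T\subseteq S$ has likelihood ratio above $(p/k)^{|T|}$. One $L^q$ moment bounds both the cost of this conditioning and the remaining second moment. Optimizing over $q\in(1,2]$ gives $\Psi$.

**Threshold tests.** We collect the rescaled derivatives of $f$ in one vector $F$ and rotate null columns into planted ones. The change in $F$ is at most a small random multiple of the largest value of $\|F\|$ along the way. This bounds the largest value itself, so the sign of $f$ does not change.

**The matching test.** Let $N$ count the $v$-subsets of $S$ on which a correlation statistic is large. For $\theta\le1/4$, we can set the level so high that no subset reaches it under the null.

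For $\theta>1/4$, we use a lower level and form an unbiased estimator $f$ of $N$. When $v$ is large, its noise can exceed $N$. We show that this noise comes from interactions among few columns outside $S$. Inclusion–exclusion then forces some low-order difference of $f$ to be large.

## 4 Discussion

The tradeoff between sample size and column degree has an exact constant, with a change of behavior at $m^3\approx pk^2$ inside the hard regime. The constant belongs to this class of statistics. We do not claim that it gives the optimal running-time exponent of unrestricted algorithms.

Three questions remain open. The boundary cases $\theta=1/2$ and $v=\Theta(k)$ are not covered. Outside the ranges of Theorems 1(b) and 2, our lower bound rules out weak separation but not every use of a threshold. Finally, we prove that $h$ achieves strong detection, but we do not bound its variance under $\mathbb P$.

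## A Proofs of Low-Degree Lower Bounds

**Preliminaries and notation.** Divide $y$ and $\beta$ by $(\|\beta\|_2^2+\sigma^2)^{1/2}$, and call the rescaled signal $b$. Then $\|b\|_2\le1$ and $\|b\|_\infty^2=\gamma$.

For any $b$ with $\|b\|_2\le1$, let $\mathbb P_b$ be the law of $n$ independent samples from the equal mixture of the two centered Gaussians with
$$\operatorname{Cov}(x)=I,\qquad\operatorname{Var}(y)=1,\qquad\operatorname{Cov}(x,y)=\pm b .$$
Then $\mathbb Q=\mathbb P_0$, and $\mathbb P$ is the prior average of $\mathbb P_b$. Under $\mathbb P_b$, the pair $(X_T,y)$ has the same law as under $\mathbb P_{b_T}$. The columns outside $S$ are independent of everything else. Also $\Pr[T\subseteq S]\le(k/p)^{|T|}$. In regime (1), $\ell\to\infty$ and $\gamma v\to0$.

Let $\mathsf M_T$ integrate the columns in $T$ against the standard Gaussian measure, and put $\Delta_T=\prod_{j\in T}(I-\mathsf M_j)$. These are commuting orthogonal projections on $L^2(\mathbb Q)$. When $T\subseteq S^c$, they are also orthogonal projections on $L^2(\mathbb P_b)$.

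Every $f\in\mathcal F_v$ has the orthogonal Hoeffding decomposition
$$f=\sum_{|T|\le v}f_T,\qquad f_T=\mathsf M_{T^c}\Delta_Tf .$$
Norms of functions are taken in $L^2(\mathbb Q)$ unless marked otherwise.

### A.1 Two general lemmas

**Lemma 5.** *If $\|b\|_2<1$, then $\mathbb P_b$ has a density $L_b$ with respect to $\mathbb Q$. For two such vectors,*
$$\langle L_b,L_{b'}\rangle=(1-\langle b,b'\rangle^2)^{-n}.$$
*For fixed $q\in(1,3]$, as $\|b\|_2\to0$ and uniformly in $n$,*
$$\mathbb E_{\mathbb Q}L_b^q\le\exp\Big(\big(\tfrac{q(q-1)}2+o(1)\big)\,n\|b\|_2^4\Big).$$

*Proof.* By independence it suffices to take $n=1$. Let $H_d$ be the orthonormal Hermite polynomials, and put $u=\|b\|_2^2$. Mehler's formula, averaged over the sign, gives
$$L_b=\sum_{d\ge0}u^dH_{2d}(y)\,H_{2d}\big(\langle x,b\rangle/\|b\|_2\big).$$
Orthogonality gives $\langle L_b,L_{b'}\rangle=\sum_d\langle b,b'\rangle^{2d}$, which is the first claim.

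Hypercontractivity gives $\|H_{2d}\|_3\le2^d$, so $\|L_b-1\|_3=O(u)$. For $z\ge-1$,
$$\big|(1+z)^q-1-qz-\tfrac{q(q-1)}2z^2\big|\le C_q|z|^3 .$$
Taking $z=L_b-1$ yields $\mathbb E_{\mathbb Q}L_b^q=1+\frac{q(q-1)}2u^2+O(u^3)$. ∎

Write $|b|$ for the vector of magnitudes of $b$. It determines $S$.

**Lemma 6.** *Let $\Omega$ be a planted event. Suppose there are deterministic numbers $B_t$ such that*
$$\big|\mathbb E_{\mathbb P}[f_T\mathbf 1_\Omega\mid |b|\,]\big|\le B_t\|f_T\|$$
*for all $f\in\mathcal F_v$ and all $T\subseteq S$ with $1\le|T|=t\le v$. Put $\Gamma_t=\binom pt(k/p)^{2t}B_t^2$. Then*
$$\mathbb P(\Omega)^2\,\chi_v^2(\mathbb P(\cdot\mid\Omega)\|\mathbb Q)\le\mathbb P(\Omega^c)+\sum_{t=1}^v\Gamma_t .$$

*Proof.* Let $\mathbb E_{\mathbb Q}f=0$. The function $f_\emptyset$ depends only on $y$, which has the same law under $\mathbb P$ and $\mathbb Q$. Hence
$$|\mathbb E_{\mathbb P}f_\emptyset\mathbf 1_\Omega|=|\mathbb E_{\mathbb P}f_\emptyset\mathbf 1_{\Omega^c}|\le\mathbb P(\Omega^c)^{1/2}\|f_\emptyset\| .$$
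If $T\not\subseteq S$, integrating a column in $T\setminus S$ shows that $f_T\mathbf 1_\Omega$ has conditional mean zero. Thus $|\mathbb E_{\mathbb P}f_T\mathbf 1_\Omega|\le(k/p)^tB_t\|f_T\|$. Sum over $T$ and apply Cauchy–Schwarz. ∎

*Proof of (2).* Let $\Omega$ be the whole space. By Lemma 5 we may take $B_t^2=(1-\gamma^2t^2)^{-n}\le e^{2n\gamma^2vt}$. Then $\Gamma_t\le(k^2e^{2n\gamma^2v}/p)^t/t!$. Sum over $t\ge1$. ∎

### A.2 Proof of Theorem 1(a)

**Choice of exponents.** Put $r=(1-\epsilon)\Psi(\theta)/2\in(0,1)$, so that $n\gamma^2v\le2r\ell$. Let $q=\min\{2,r^{-1/2}\}\in(1,2]$ and
$$\delta=1-\theta-1/q-(q-1)r .$$
We claim that $\delta>0$.

- If $r\ge1/4$, then $\theta<1/4$ and $\delta=(1-\sqrt r)^2-\theta$. This is positive because $r<(1-\sqrt\theta)^2$.
- If $r<1/4$, then $\delta=1/2-\theta-r$. This is positive for $\theta\le1/4$, and also for $\theta>1/4$ by the definition of $r$.

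Fix $\eta>0$ with $4\eta<\min\{1-2\theta,\epsilon\}$. Since $k^2/(pv)=e^{(2\theta-1+o(1))\ell}$, the quantity
$$\nu=\frac{k^2}{pv}\,e^{4\eta\ell}$$
satisfies $\ell\nu\to0$. Call a size $t\in\{1,\dots,v\}$ *large* if $t\ge\eta v$, and *small* otherwise.

Define
$$\Xi_t=\binom pt\Big(\frac kp\Big)^{qt}\sup_{\|b'\|_2^2\le\gamma t}\mathbb E_{\mathbb Q}L_{b'}^q .$$
By Lemma 5, the supremum is at most $e^{(q(q-1)r+o(1))t\ell}$. Also $k/p=e^{(\theta-1+o(1))\ell}$. For large $t$ we have $\binom pt\le(ep/t)^t\le e^{(1+o(1))t\ell}$. Hence, for all sufficiently large $p$ and every large size $t$,
$$\Xi_t\le e^{-(q\delta-o(1))t\ell}\le e^{-\delta t\ell}. \tag{3}$$

**The event.** Let $\Omega$ be the event that $L_{b_T}\le(p/k)^{|T|}$ for all $T\subseteq S$ of large size. Apply Markov's inequality to $L_{b_T}^{q-1}$ under $\mathbb P_b$, and use $\binom kt\le\binom pt(k/p)^t$. For every $b$ this gives
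$$\mathbb P_b(\Omega^c)\le\sum_{t\text{ large}}\Xi_t\le\pi_0:=2e^{-\delta\eta\Lambda}.$$

**Large sizes.** By Cauchy–Schwarz, we may take $B_t^2$ to be any upper bound on
$$\mathbb E_{\mathbb Q}\big[L_{b_T}^2\mathbf 1\{L_{b_T}\le(p/k)^t\}\big]\le(p/k)^{(2-q)t}\,\mathbb E_{\mathbb Q}L_{b_T}^q. \tag{4}$$
This gives $\Gamma_t\le\Xi_t$, so the large sizes contribute at most $\pi_0$. If $\theta\ge1/4$, then $q=2$ and (4) holds without the indicator. In that case $\Omega$ can be the whole space.

**Small sizes when $k=o(\sqrt p)$.** For small $t$, Lemma 5 gives
$$\mathbb E_{\mathbb Q}L_{b_T}^2\le e^{4t^2\ell/v}\le e^{4\eta t\ell},\qquad \mathbb E_{\mathbb Q}L_{b_T}^3\le e^{8\eta t\ell}. \tag{5}$$
We may therefore take
$$\Gamma_t\le\Big(\frac{ek^2}{pt}\,e^{4t\ell/v}\Big)^t .$$
The base is at most $e^5k^2/p$ when $t\le v/\ell$, and at most $e\ell\nu$ otherwise. Both bounds tend to zero, so the sum over small $t$ is $o(1)$.

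**Small sizes for sign-symmetric priors.** Write $\mathbf 1_\Omega=1-\mathbf 1_{\Omega^c}$ and bound the two contributions to $B_t$ separately.

First consider $\mathbf 1_{\Omega^c}$. The restriction of $\mathbb P_b$ to $\Omega^c$ has a marginal density $L'\le L_{b_T}$ on $(X_T,y)$, with mass at most $\pi_0$. By (5),
$$\|L'\|^2\le(\mathbb E_{\mathbb Q}L')^{1/2}(\mathbb E_{\mathbb Q}L'^3)^{1/2}\le\pi_0^{1/2}e^{4\eta t\ell}.$$
The corresponding sum of the $\Gamma_t$ is at most
$$\pi_0^{1/2}\sum_t\frac{(v\nu)^t}{t!}\le\pi_0^{1/2}e^{v\nu}=o(1).$$

Now consider the term $1$. Let $\bar L$ be the average of $L_{b_T}$ over the signs. Then $\mathbb E_{\mathbb P}[f_T\mid|b|\,]=\langle f_T,\Delta_T\bar L\rangle$. With independent uniform signs $\xi_j$, Lemma 5 gives
$$\|\Delta_T\bar L\|^2=\sum_{U\subseteq T}(-1)^{t-|U|}\,\mathbb E_\xi\Big(1-\Big(\sum_{j\in U}\xi_jb_j^2\Big)^2\Big)^{-n}.$$

Expand in the variables $b_j^2$. The sign average keeps only monomials with even exponents, and their coefficients are nonnegative. Inclusion–exclusion keeps only those that contain every variable in $T$. Each surviving monomial thus has degree at least $2t$. For any $\lambda\ge1$ with $\lambda\gamma t<1$, it follows that
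$$\|\Delta_T\bar L\|^2\le\lambda^{-2t}(1-\lambda^2\gamma^2t^2)^{-n}.$$

Choose $\lambda^2=\max\{1,v/(2\ell t)\}$. Then $\lambda\gamma t\le\gamma v=o(1)$ and $2n\lambda^2\gamma^2t^2\le2t+4\eta t\ell$. So
$$\|\Delta_T\bar L\|^2\le(2e^2\ell t/v)^t\,e^{4\eta t\ell}.$$
The corresponding $\Gamma_t$ is at most $(2e^3\ell\nu)^t$, and these terms sum to $o(1)$.

In both cases Lemma 6 completes the proof. ∎

### A.3 Proof of Theorem 1(b)

Draw $(X,y)\sim\mathbb P$. Form $X^0$ by replacing the columns in $S$ with fresh Gaussians. Then $(X^0,y)\sim\mathbb Q$, independently of $S$. The function $\mathsf M_Sf$ takes the same value on both inputs. It therefore suffices to show that $f-\mathsf M_Sf\to0$ in probability on each.

On $(X^0,y)$, the second moment of $f-\mathsf M_Sf$ is
$$\sum_T\Pr[T\cap S\ne\emptyset]\,\|f_T\|^2\le vk/p=o(1).$$

On $(X,y)$, use the identity
$$f-\mathsf M_Sf=\sum_{\emptyset\ne T\subseteq S}\mathsf M_{S\setminus T}\Delta_Tf .$$
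The term indexed by $T$ depends only on $(X_{T\cup S^c},y)$, which has density $L_{b_T}$ given $b$. Its norm is at most $\|\Delta_Tf\|$. For $t\ge1$ we have $\sum_{|T|=t}\|\Delta_Tf\|^2\le\binom vt$.

Cauchy–Schwarz, with (4) and (5), now gives
$$\mathbb E_{\mathbb P}\big[|f-\mathsf M_Sf|\,\mathbf 1_\Omega\big]\le\sum_{t\text{ large}}(2^v\Xi_t)^{1/2}+\sum_{t\text{ small}}\Big(\frac{vk^2p^{4\eta}}p\Big)^{t/2}.$$
The first sum is $o(1)$ by (3). The second is $o(1)$ because $4\eta<\epsilon$. ∎

## B Proof of the Lower Bound for Threshold Tests

We use the following strong anticoncentration inequality [Kan11, KM22], in the form given in [DKLP25, §1.2]. If $f$ has degree at most $D$ and $G$ is standard Gaussian, then for $0\le i<D$ and $K>0$,
$$\Pr\big[\|\nabla^{i+1}f(G)\|>K\|\nabla^if(G)\|\big]=O(D^2/K). \tag{6}$$
Tensor norms are Frobenius norms. All derivatives are taken in $X$, with $y$ fixed.

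*Proof of Theorem 2.* Our bounds will be uniform in $f$, so we may take $\tau=0$. Values of $y$ for which $f(\cdot,y)\equiv0$ contribute nothing, and on them we set the ratios below to zero.

Keep $q$, $\delta$ and $\Xi_t$ from Appendix A.2, and let $q'=q/(q-1)\ge2$. Since $v=p^{o(1)}$, we have $\ell\sim\log p$ and $\binom pt\le e^{(1+o(1))t\ell}$. Hence (3) holds for every $1\le t\le v$.

**The derivative vector.** Put $A=D^3\log^2p$ and
$$F(X)=\big(A^{-i}\nabla^if(X)\big)_{i=0}^D .$$
This vector never vanishes. By (6) with $K=A/2$ and a union bound over $i$, whp
$$\|F(G)\|\le2|f(G)|. \tag{7}$$

For $|T|=t$, let $\nabla_TF$ be the block of $\nabla^tF$ with one derivative in each column of $T$. Put $a_T=\|\nabla_TF\|/\|F\|$. The definition of $F$ gives $\|\nabla^tF\|\le A^t\|F\|$ at every point, so
$$\sum_{|T|=t}a_T^2\le A^{2t}. \tag{8}$$
Also $\nabla_TF=0$ when $t>v$.

**Interpolation.** Draw $(Z,y)\sim\mathbb P$ and an independent Gaussian matrix $G$. For $\vartheta\in[0,\pi/2]^S$, extended by zero outside $S$, define the columns
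$$X_j(\vartheta)=\cos\vartheta_j\,G_j+\sin\vartheta_j\,Z_j,\qquad V_j(\vartheta)=-\sin\vartheta_j\,G_j+\cos\vartheta_j\,Z_j .$$
Then $(X(0),y)\sim\mathbb Q$ and $(X(\frac\pi2\mathbf 1_S),y)\sim\mathbb P$. Put
$$M=\max_\vartheta\|F(X(\vartheta))\|,\qquad 
J=\sum_{\emptyset\ne T\subseteq S}\int_{[0,\pi/2]^T}\frac{\big\|\nabla_TF(X(\vartheta))[V_j(\vartheta):j\in T]\big\|}{\|F(X(\vartheta))\|}\,d\vartheta ,$$
where $\vartheta$ is zero outside $T$ in each integral.

The numerator is the norm of the mixed derivative of $F(X(\vartheta))$ in the variables indexed by $T$. The fundamental theorem of calculus, applied in each variable, gives
$$\|F(X(\vartheta))-F(G)\|\le MJ\qquad\text{for every }\vartheta. \tag{9}$$

**The mean of $J$.** Fix $b$, a set $T\subseteq S$ and a point $\vartheta$ supported on $T$. The integrand is a function of $(G,Z_T,y)$. This triple has density $L_{b_T}$ with respect to the standard Gaussian law. Under that Gaussian law, $X(\vartheta)$, $V_T(\vartheta)$ and $y$ are independent and standard.

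The expression inside the numerator is a vector-valued polynomial of degree $t$ in $V_T$. Hölder's inequality and hypercontractivity in $V_T$ therefore bound the mean of the integrand by
$$\|L_{b_T}\|_q\,(q'-1)^{t/2}\,\|a_T\|_{q'} .$$
By Hölder's inequality, (8) and $q'\ge2$,
$$\sum_{|T|=t}\|a_T\|_{q'}\le\binom pt^{1/q}\Big(\mathbb E_{\mathbb Q}\sum_{|T|=t}a_T^{q'}\Big)^{1/q'}\le\binom pt^{1/q}A^t .$$
Since $A=p^{o(1)}$, inequality (3) gives
$$\mathbb EJ\le\sum_{t=1}^v\big(\tfrac\pi2\sqrt{q'}\,A\big)^t\,\Xi_t^{1/q}=o(1).$$

**Conclusion.** Whp $J\le1/5$ and (7) holds. Maximizing (9) over $\vartheta$ gives $M\le\frac54\|F(G)\|$. Applying (9) again,
$$\big|f(X(\tfrac\pi2\mathbf 1_S))-f(G)\big|\le\tfrac14\|F(G)\|\le\tfrac12|f(G)| .$$
The planted and null values of $f$ thus have the same sign whp. ∎

## C Proofs for the Matching Test

We repeatedly use $e^{O(v)}=e^{o(\Lambda)}$ and
$$\binom Kj\le\frac{K^j}{j!}\le e^v(K/v)^j. \tag{10}$$

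### C.1 Subset statistics

Let $\psi$ be a bounded, even, Lipschitz function with mean zero and variance one under $\mathcal N(0,1)$. Write $\hat\psi_d$ for its Hermite coefficients. By truncating and standardizing $H_2$, we can make $\hat\psi_2$ arbitrarily close to $1$. Choose $\psi$ and a constant $\varrho\in(0,1)$ such that
$$(1+\epsilon)\,\varrho^8\hat\psi_2^4>1 .$$

We first analyze the slightly weaker model $\widetilde{\mathbb P}=\mathbb P_{\varrho^2b}$, uniformly in $b$. The factor $\varrho$ is used in C.3 to pass to polynomials. By discarding samples we may assume
$$\frac{\varrho^8\hat\psi_2^4\,n\gamma^2v}{2\ell}\to a^2,$$
where $a>0$ satisfies $a^2>\Psi(\theta)/2$ and $a^2$ is as close to $\Psi(\theta)/2$ as we wish. In particular $\Lambda/n=O(\gamma^2v^2)\to0$.

For $\xi\in\{0,\pm1\}^p$ with $v$ nonzero entries, define
$$Z_\xi=\frac1{\sqrt n}\sum_{i=1}^n\psi(y_i)\,\psi\big(\langle x_i,\xi\rangle/\sqrt v\big).$$
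For a constant level $s>0$ and a set $T$ of size $v$, put
$$g_T=\sum_{\operatorname{supp}\xi=T}\mathbf 1\{Z_\xi\ge s\sqrt{2\Lambda}\},\qquad N=\sum_{T\subseteq S,\ |T|=v}g_T .$$
For $|U|\le v$, let $g^U=\mathsf M_{T\setminus U}\,g_T$, where $T$ is any $v$-set containing $U$. By symmetry the choice of $T$ does not matter.

**Lemma 7 (Pairs).** *Let $U,U'$ have size at most $v$, with $|U\cap U'|=xv$. Suppose each has at most $\omega v$ elements in $S$, where $\omega\in[0,1]$ and $a\omega^2\le s$. Then, uniformly,*
$$\mathbb E_{\widetilde{\mathbb P}}\,g^Ug^{U'}\le\exp\big(-(2-x)(s-a\omega^2)^2\Lambda+o(\Lambda)\big).$$
*Under $\mathbb Q$ the same bound holds with $\omega=0$.*

*Proof.* Complete $U$ and $U'$ to size $v$ with independent fresh columns. The expectation is then a sum of $4^v$ probabilities of the form $\Pr[\min\{Z,Z'\}\ge s\sqrt{2\Lambda}]$.

Two standard Gaussians $\zeta,\zeta'$ with correlation $u$ satisfy
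$$\mathbb E\psi(\zeta)\psi(\zeta')=\sum_{d\ge1}\hat\psi_{2d}^2u^{2d}.$$
This is at most $u^2$, and it equals $(\hat\psi_2^2+o(1))u^2$ as $u\to0$.

Given the hidden sign, the squared correlation between $y_i$ and $\langle x_i,\xi\rangle/\sqrt v$ is at most $\varrho^4\gamma v\omega^2$. So both $Z$ and $Z'$ have mean at most $(a\omega^2+o(1))\sqrt{2\Lambda}$.

By Lemma 5, one sample restricted to at most $2v$ columns and $y$ is within total variation $o(1)$ of the null. Since $\psi$ is bounded,
$$\operatorname{Var}Z=1+o(1),\qquad\operatorname{Var}(Z+Z')\le2(1+x^2)+o(1).$$
The summands are $O(n^{-1/2})$ and $\Lambda=o(n)$. Bernstein's inequality for $Z+Z'$ therefore bounds each probability by
$$\exp\Big(-\frac{2(s-a\omega^2)^2}{1+x^2}\,\Lambda+o(\Lambda)\Big).$$
Finally $2/(1+x^2)\ge2-x$, because $2-(2-x)(1+x^2)=x(1-x)^2$. ∎

The next lemma boosts a second moment bound by concentration, as in [Fri90].

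**Lemma 8 (Many large statistics).** *The following hold whp under $\widetilde{\mathbb P}$. If $s<a$, then $N\ge1$. If $a<s<a+\sqrt\theta$, then*
$$N\ge\exp\big((\theta-(s-a)^2-o(1))\Lambda\big).$$

*Proof.* Let $S_0\subseteq S$ index the entries of largest magnitude. For a $v$-set $T\subseteq S_0$, let $Z_T$ be the statistic that uses the true signs. It has mean $(a+o(1))\sqrt{2\Lambda}$ and variance $1+o(1)$. Chebyshev's inequality gives the first claim.

For the second, fix $s'\in(s,a+\sqrt\theta)$ and put $d=\theta-(s'-a)^2>0$. Let $N'$ count the sets $T\subseteq S_0$ with $Z_T\ge s'\sqrt{2\Lambda}$.

We use the moderate deviation estimate given by Bernstein's inequality and Kolmogorov's converse inequality [LT91, Lemma 8.1]. Consider a sum of independent centered variables, each bounded by $B$, with total variance $1+o(1)$. If $\tau\to\infty$ and $\tau B\to0$, it exceeds $\tau$ with probability $e^{-(1+o(1))\tau^2/2}$. Since $|S_0|$ is a fixed fraction of $k$ or more, this gives
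$$\mathbb EN'=e^{(d+o(1))\Lambda}.$$

By (10), at most $e^{(\theta(2-x)+o(1))\Lambda}$ pairs of sets have overlap $xv$. Lemma 7 at level $s'$ gives
$$\mathbb EN'^2\le\max_{x\in[0,1]}e^{((2-x)d+o(1))\Lambda}=e^{o(\Lambda)}(\mathbb EN')^2 .$$
Let $Y$ be the $\lceil\mathbb EN'/2\rceil$-th largest of the $Z_T$. The Paley–Zygmund inequality gives $\Pr[Y\ge s'\sqrt{2\Lambda}]\ge e^{-o(\Lambda)}$.

Because $\psi$ is even, the hidden signs can be absorbed into the noise. Each $Z_T$ is then a function of standard Gaussians with Lipschitz constant at most $2\|\psi\|_\infty\operatorname{Lip}(\psi)$. The same holds for $Y$. By Gaussian concentration, the median of $Y$ is at least $(s'-o(1))\sqrt{2\Lambda}$, and so $Y\ge s\sqrt{2\Lambda}$ whp.

Thus $N\ge\mathbb EN'/2$ whp. Let $s'$ decrease to $s$ sufficiently slowly. ∎

### C.2 Estimating the count

In each case we choose $s$, a number $N_0$ with $N\ge N_0$ whp, and a statistic $f\in\mathcal F_v$.

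**Case 1: $\theta\le1/4$.** Here $a>1-\sqrt\theta$. Choose $s\in(1,a+\sqrt\theta)$ with $s\ne a$. Lemma 8 allows $N_0=1$. Put
$$f=\sum_{|T|=v}g_T\ \ge\ N .$$
By (10) and Lemma 7,
$$\|f\|^2\le\max_{x\in[0,1]}e^{((2-x)(1-s^2)+o(1))\Lambda}=e^{-(s^2-1-o(1))\Lambda}N_0^2. \tag{11}$$

**Case 2: $\theta>1/4$.** Choose $a^2\in(1/2-\theta,1/4)$ and $s=2a$. Put
$$\delta'=2a^2-(1-2\theta)>0 .$$
Lemma 8 allows $N_0=e^{(\theta-a^2-o(1))\Lambda}$. Define
$$f=\sum_{|U|\le v}\binom{k-|U|}{v-|U|}\,\Delta_Ug^U .$$
We have $g_T=\sum_{U\subseteq T}\Delta_Ug^U$. The operator $\mathsf M_{S^c}$ removes exactly the terms of $f$ with $U\not\subseteq S$. Therefore
$$\mathsf M_{S^c}f=N. \tag{12}$$

*The null norm.* The terms of $f$ are orthogonal under $\mathbb Q$. By (10) and Lemma 7, those with $|U|=xv$ contribute at most
$$\exp\big([\,x+2\theta(1-x)-4a^2(2-x)+o(1)]\Lambda\big)$$
to $\|f\|^2$. The exponent increases with $x$. At $x=1$ it equals $1-4a^2=2(\theta-a^2)-\delta'$. Hence
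$$\|f\|^2\le e^{-(\delta'-o(1))\Lambda}N_0^2. \tag{13}$$

*The noise from columns outside $S$.* For $W\subseteq S^c$, put $f^{(W)}=\mathsf M_{S^c\setminus W}\Delta_Wf$. These functions are orthogonal in $L^2(\widetilde{\mathbb P})$, and they vanish when $|W|>v$. We claim that, uniformly over $j=\alpha v\in\{0,\dots,v\}$,
$$\sum_{W\subseteq S^c,\ |W|=j}\mathbb E_{\widetilde{\mathbb P}}(f^{(W)})^2\le e^{-(\delta'\alpha-o(1))\Lambda}N_0^2. \tag{14}$$

Only the terms of $f$ indexed by $U\cup W$ with $U\subseteq S$ contribute to $f^{(W)}$. Expanding $\Delta_U$ in those terms gives
$$f^{(W)}=\Delta_W\sum_{u=0}^{v-j}c_u\sum_{U\subseteq S,\ |U|=u}g^{U\cup W},\qquad 
|c_u|\le\sum_i\binom ki\binom k{v-u-j-i}=\binom{2k}{v-u-j}.$$
The projection $\Delta_W$ does not increase the norm. We apply Cauchy–Schwarz over $u$ and expand the square of the inner sum.

Consider the pairs $U,U'\subseteq S$ of size $u$ with overlap $i$. Put $x=(i+j)/v\in[\alpha,1]$. By (10), the product of the number of sets $W$, the factor $c_u^2$ and the number of these pairs is at most
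$$e^{O(v)}(p/v)^j(k/v)^{2(v-u-j)+2u-i}=e^{(\alpha+\theta(2-\alpha-x)+o(1))\Lambda}.$$

Lemma 7 applies to $U\cup W$ and $U'\cup W$ with $\omega=1-\alpha$. We have
$$(2-(1-\alpha)^2)^2-(1+3\alpha)=\alpha(1-\alpha)(1+3\alpha-\alpha^2)\ge0 .$$
Since $2-x\ge1$, it follows that $(2-x)(s-a\omega^2)^2\ge a^2(2-x+3\alpha)$. Up to $o(1)$, the total exponent is at most
$$\alpha+\theta(2-\alpha-x)-a^2(2-x+3\alpha)=2(\theta-a^2)-(\theta-a^2)(x-\alpha)-\delta'\alpha .$$
As $\theta>a^2$ and $x\ge\alpha$, this proves (14).

*Inclusion–exclusion.* Expand $\mathsf M_{S^c}=\prod_{j\notin S}(I-\Delta_j)$ in (12). With $\eta'=\delta'/2$, this gives
$$N=\sum_{W\subseteq S^c,\ |W|\le\eta'v}(-1)^{|W|}\Delta_Wf+R, \tag{15}$$
where $R$ collects the terms with $|W|>\eta'v$.

We have $\Delta_Wf=\sum_{W\subseteq W'\subseteq S^c}f^{(W')}$. So $R$ is a combination of the $f^{(W')}$ with $|W'|>\eta'v$, with coefficients at most $2^v$ in absolute value. By (14),
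$$\mathbb E_{\widetilde{\mathbb P}}R^2=o(N_0^2). \tag{16}$$

### C.3 Proof of Theorem 3

**Smoothing.** Let $\mathsf U$ be the Ornstein–Uhlenbeck operator
$$\mathsf U\varphi(X,y)=\mathbb E\,\varphi\big(\varrho X+\sqrt{1-\varrho^2}X',\ \varrho y+\sqrt{1-\varrho^2}y'\big),$$
where $(X',y')\sim\mathbb Q$. It preserves $\mathcal F_v$ and commutes with every $\mathsf M_T$.

If $(X,y)\sim\mathbb P_b$, the perturbed input has law $\widetilde{\mathbb P}$. Since $N\ge0$, it follows that $\mathsf UN\ge N_0/2$ whp under $\mathbb P_b$. In Case 2, Jensen's inequality and (16) also give $|\mathsf UR|\le N_0/4$ whp.

We claim that there are functions $\varphi_i\in\mathcal F_v$ not depending on $b$, a number $\Sigma>0$ and a constant $c>0$ such that
$$\sum_i\|\varphi_i\|^2\le\Sigma,\qquad \sum_i(\mathsf U\varphi_i)^2\ge e^{5c\Lambda}\,\Sigma\quad\text{whp under }\mathbb P. \tag{17}$$

In Case 1, take the single function $f$. Then (17) follows from $\mathsf Uf\ge\mathsf UN$ and (11).

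In Case 2, take the functions $\Delta_Wf$ for all $W\subseteq[p]$ with $|W|\le\eta'v$. There are at most $e^{(\eta'+o(1))\Lambda}$ of them. Applying $\mathsf U$ to (15) and using Cauchy–Schwarz gives, whp,
$$\sum_W(\mathsf U\Delta_Wf)^2\ge e^{-(\delta'/2+o(1))\Lambda}N_0^2 .$$
On the other hand, $\sum_W\|\Delta_Wf\|^2\le2^v\|f\|^2$. Now (17) follows from (13).

**A single statistic.** With independent standard Gaussians $\zeta_i$, put
$$h_0=(\Lambda\Sigma)^{-1/2}\sum_i\zeta_i\varphi_i .$$
Then $\mathbb E_\zeta\|h_0\|^2\le1/\Lambda$. For data satisfying (17), the value $\mathsf Uh_0$ is a centered Gaussian with variance at least $e^{5c\Lambda}/\Lambda$. By averaging, we can fix $\zeta$ so that $\|h_0\|\le1$ and $|\mathsf Uh_0|\ge2e^{c\Lambda}$ whp under $\mathbb P$.

**A polynomial.** Let $h$ be the Hermite expansion of $\mathsf Uh_0$, truncated at total degree $C\Lambda$. Then $h$ has column degree at most $v$, is even in each $y_i$, and satisfies $\|h\|\le1$.

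The remainder $h'=\mathsf Uh_0-h$ lies in $\mathcal F_v$ and has norm at most $\varrho^{C\Lambda}$. Since $n\gamma^2v^2=O(\Lambda)$, Lemma 5 gives
$$\mathbb E_{\mathbb P_b}|h'|\le\sum_{|T|\le v}\|h'_T\|\,\|L_{b_T}\|\le e^{O(\Lambda)}\varrho^{C\Lambda}.$$
This tends to zero for a sufficiently large constant $C$. Thus $|h|\ge e^{c\Lambda}$ whp under $\mathbb P$. Under $\mathbb Q$, this event has probability at most $e^{-2c\Lambda}$.

**Conditioning.** Let $\Omega$ be a planted event with $\mathbb P(\Omega)\ge1/2$. Given $b$, it is independent of $X_{S^c}$. Using $f\ge N$ in Case 1 and (12) in Case 2,
$$\mathbb E_{\mathbb P}[\mathsf Uf\mid\Omega]\ge\mathbb E_{\mathbb P}[\mathsf UN\mid\Omega]\ge N_0/4$$
for all sufficiently large $p$. By (11) and (13), $\|\mathsf Uf\|=o(N_0)$. Centering and normalizing $\mathsf Uf$ shows that $\chi_v^2(\mathbb P(\cdot\mid\Omega)\|\mathbb Q)\to\infty$. ∎
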